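\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}
\title{Score matching estimators for dependent directional data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The score matching estimator for an exponential family on a compact Riemannian manifold is known to be asymptotically normal when the data form a random sample. Here independence is removed, and no mixing, stationarity or high-temperature condition takes its place. Given one realization of a Markov random field on any graph with $n$ sites and bounded degree, the studentized estimator is asymptotically normal at every parameter value. The identifiability condition required is one without which no estimator is uniformly root-$n$ consistent. For smooth sufficient statistics the normal approximation has error $O(n^{-1/2})$ in total variation, and this order cannot be improved. The same bound is proved for dense and disordered interactions on spheres, including vector spin glasses at all temperatures.
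\end{abstract}

Some key words: Berry--Esseen bound, Markov random field, multivariate von Mises distribution, phase transition, spin glass, Stein's method.

\section{Introduction}
\label{sec:intro}

Score matching \citep{Hyv05} fits an exponential family by solving linear equations that do not involve the normalizing constant. \citet{MKL16} developed the method on compact Riemannian manifolds and showed that, for a random sample, the estimator is consistent and asymptotically normal. Later work on efficiency \citep{KHR23,NY26} and on finite-sample error \citep{Smedira26} also concerns independent observations. However, normalizing constants are most troublesome when many directions interact, and then there is often just one realization. The usual proof is unavailable in that case, since at a phase transition even the law of large numbers can fail.

The closest results for dependent data are as follows. \citet{AG93} proved asymptotic normality for an estimator of score matching type for Euclidean variables on a lattice. For pseudolikelihood, \citet{CJ98} proved a studentized central limit theorem on lattices which allows phase transitions, and \citet{Deb25} proved such theorems for dense interactions. For Ising spin glasses, \citet{Chat07a} established root-$n$ consistency of pseudolikelihood; see also \citet{BM18} and \citet{GM20}. As far as we know, this literature gives neither a rate for the normal approximation nor a limit law for a dense spin glass at low temperature.

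This paper obtains both for score matching. Theorem \ref{th:general} bounds the total variation distance between the studentized estimator and a standard normal vector by $O(n^{-1/2})$. Theorem \ref{th:markov} treats Markov random fields of bounded degree with values in any compact connected manifold, under a condition that is necessary for uniform root-$n$ estimation. The theorem of \citet{MKL16} is the case of a graph with no edges. Theorem \ref{th:sphere} treats mean-field and spin glass models on spheres. Much of the work lies in showing that the random variance estimate is not degenerate.

\section{Background on integration by parts}
\label{sec:background}

Let $\M$ be a compact Riemannian manifold without boundary, with uniform probability measure $\mu$ and Laplace--Beltrami operator $\Delta$. Write $\la F,G\ra$ for the inner product of the gradients of two functions. A vector field $U$ acts on functions by differentiation, so that $(\nabla F)G=\la F,G\ra$. Given a positive, continuously differentiable density $f$, put
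\[
\delta U=-\dv U-U(\log f),\qquad LF=-\delta\nabla F=\Delta F+\la\log f,F\ra .
\]
The divergence theorem, which does not require an orientation, states that for Lipschitz $U$ and $F$,
\begin{equation}
\label{eq:parts}
E(UF)=E(F\,\delta U),
\end{equation}
where the expectation is under $f$. We also use the standard identities
\begin{equation}
\label{eq:rules}
\delta(FU)=F\delta U-UF,\quad
\delta[U,V]=U\delta V-V\delta U,\quad
\tfrac12L(F^2)=F\,LF+\la F,F\ra,
\end{equation}
where $[U,V]=UV-VU$.

One fact about the normal distribution is needed. Let $N\sim N_m(0,I)$ and let $h:\mathbb{R}^m\to[0,1]$ be smooth with compact support. Define
\[
g(y)=-\int_0^\infty \frac{e^{-s}}{(1-e^{-2s})^{1/2}}\,
E\bigl[N\,h\{e^{-s}y+(1-e^{-2s})^{1/2}N\}\bigr]\,ds .
\]
This is the gradient of the Ornstein--Uhlenbeck solution of Stein's equation. It is smooth and satisfies
\begin{equation}
\label{eq:stein}
\dv g(y)-y^Tg(y)=h(y)-Eh(N),\qquad |g(y)|\le 2 .
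\end{equation}
The idea of combining Stein's equation with integration by parts to obtain total variation bounds is taken from \citet{Chat09} and \citet{NP09}.

\section{The estimator from a single observation and its properties}
\label{sec:general}

For each $n$, let $x$ be one observation on a compact manifold $\M_n$, with density
\begin{equation}
\label{eq:model}
f(x;\pi)=\exp\{t_0(x)+\pi^Tt(x)\}/Z_n(\pi),\qquad t=(t_1,\ldots,t_m)^T,
\end{equation}
with respect to $\mu$. In the applications $\M_n$ is a product of $n$ copies of one manifold. The dimension $m$ is fixed, and all bounds are uniform as $\pi$ ranges over a given bounded set. The functions $t_j$ may depend on observed random covariates $a$ whose law does not involve $\pi$. In that case (\ref{eq:model}) is the conditional density given $a$, and $E$ averages over both $a$ and $x$. The letters $c$ and $C$ denote positive constants.

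Define a matrix $W$ and vectors $d$ and $\psi$ by
\[
w_{jk}=\la t_j,t_k\ra,\qquad d_j=-\Delta t_j-\la t_0,t_j\ra,\qquad
\psi=d-W\pi=-Lt ,
\]
all evaluated at $x$. The score matching estimator is $\hat\pi=W^{-1}d$, with $\hat\pi=0$ if $W$ is singular. By (\ref{eq:parts}), $E\psi=0$ and $E(\psi\psi^T)=E\Gamma$, where
\[
\Gamma_{jk}=\la t_j,\psi_k\ra=\la t_j,d_k\ra-\sum_{l=1}^m\la t_j,w_{kl}\ra\pi_l .
\]
Let $\hat\Gamma$ be the symmetric part of the matrix obtained by substituting $\hat\pi$ for $\pi$ in the last expression. The \emph{studentized estimator} is
\[
T=\hat\Gamma^{-1/2}W(\hat\pi-\pi)=\hat\Gamma^{-1/2}\psi ,
\]
with $T=0$ unless $W$ and $\hat\Gamma$ are positive definite.

Some notation for orders of magnitude is convenient. Write $Y=O_*(r_n)$ if every moment of $|Y|/r_n$ is bounded in $n$. By H\"older's inequality these symbols multiply in the usual way. Call an event \emph{negligible} if its probability is $O(n^{-\nu})$ for every $\nu$. For a symmetric random matrix $H$, put
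\[
\ell(H)=\max\{\lmin(H),1\}/n ,
\]
and say that $H$ has \emph{full order} if $1/\ell(H)=O_*(1)$. In that case the event $\lmin(H)\le2$ is negligible. Since $\ell(H)\ge1/n$, a sufficient condition for full order is that, outside a negligible event,
\begin{equation}
\label{eq:criterion}
1\le O_*(1)\,\ell(H)^{c}+O_*(n^{-c'})\quad\text{for some }c,c'>0 .
\end{equation}

The general result uses two conditions, which are verified in later sections.
\begin{itemize}
\item[B1] The functions $t_0,\ldots,t_m$ belong to a vector space $\A$ of sequences of smooth functions which is closed under $\Delta$ and $\la\cdot,\cdot\ra$, and each member of $\A$ is $O_*(n)$ when evaluated at $x$.
\item[B2] The matrices $W$ and $Q=(\la\psi_j,\psi_k\ra)$ have full order.
\end{itemize}
Linear combinations of finitely many fixed members of $\A$ with bounded coefficients, such as $\psi_j$, satisfy B1 uniformly in the coefficients and are treated as members. Neither condition asks $W/n$ or $\Gamma/n$ to converge or to concentrate.

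\begin{thm}
\label{th:general}
Under B1 and B2, $\hat\pi-\pi=O_p(n^{-1/2})$ and
\begin{equation}
\label{eq:tv}
\sup_{\mathcal B}\bigl|P(T\in\mathcal B\mid a)-P(N\in\mathcal B)\bigr|=O_*(n^{-1/2}),
\end{equation}
where the supremum is over Borel sets in $\mathbb{R}^m$. In particular, the unconditional total variation distance is at most $Cn^{-1/2}$.
\end{thm}

The form $\gamma(F,G)=-\la F,LG\ra$ is symmetric and nonnegative in expectation. The proof rests on the fact that it nearly has these properties at the observed point itself.

\begin{lem}
\label{lem:form}
Under B1, for $F,G\in\A$,
\[
LF=O_*(n^{1/2}),\quad \gamma(F,G)-\gamma(G,F)=O_*(n^{1/2}),\quad
\max\{-\gamma(F,F),0\}=O_*(n^{3/4}).
\]
\end{lem}

\begin{proof}
Let $Y=\delta U$. By (\ref{eq:parts}), $EY^{2\nu}=(2\nu-1)E(Y^{2\nu-2}\,UY)$, so H\"older's inequality gives $\|Y\|_{2\nu}^2\le(2\nu-1)\|UY\|_\nu$. This is the continuous form of an argument of \citet{Chat07b}. Take $U=\nabla F$, for which $Y=-LF$, and then $U=[\nabla F,\nabla G]$, for which $Y=\gamma(F,G)-\gamma(G,F)$ by (\ref{eq:rules}). In both cases $Y$ and $UY$ lie in $\A$, and the first two claims follow.

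Next put $Y=-LF$, $\gamma=\la F,Y\ra$ and $\gamma_-=\max(-\gamma,0)$. For $\nu\ge2$, (\ref{eq:parts}) gives
\[
0\le E(Y^2\gamma_-^\nu)=E\la F,Y\gamma_-^\nu\ra
=-E\gamma_-^{\nu+1}-\nu E\bigl(Y\gamma_-^{\nu-1}\la F,\gamma\ra\bigr).
\]
Hence $\|\gamma_-\|_{\nu+1}^2\le\nu\|Y\la F,\gamma\ra\|_{(\nu+1)/2}=O(n^{3/2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:general}]
By Lemma \ref{lem:form}, $\psi$ and $\Gamma-\Gamma^T$ are $O_*(n^{1/2})$. Therefore, on the event $\lmin(W)\ge1$, whose complement is negligible,
\begin{equation}
\label{eq:consistent}
\hat\pi-\pi=W^{-1}\psi=O_*(n^{-1/2}),\qquad \hat\Gamma=\Gamma+O_*(n^{1/2}).
\end{equation}
The proof of (\ref{eq:tv}) has three steps.

\emph{Step 1: $\hat\Gamma$ has full order.} Apply the last claim of Lemma \ref{lem:form} to the linear combinations of $t_1,\ldots,t_m,\psi_1,\ldots,\psi_m$ whose coefficients lie in an $n^{-1/4}$-net of the unit sphere. The net has polynomial size and all moments are controlled, so the maximum of the negative parts over the net is $O_*(n^{4/5})$. The matrix of $\gamma$ on these $2m$ functions is $O_*(n)$. Thus $\gamma(F,F)\ge-O_*(n^{4/5})$ simultaneously for all combinations with bounded coefficients.

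Take $F=v^Tt-\eta v^T\psi$, with $|v|=1$ and $0\le\eta\le1$. Since $\gamma(\psi_j,t_k)=Q_{jk}$, approximate symmetry gives
\[
v^T\Gamma v\ge2\eta\,v^TQv-\eta^2nK-O_*(n^{4/5}),
\]
where $K=1+n^{-1}\|Q\|+n^{-1}\|(\gamma(\psi_j,\psi_k))\|=O_*(1)$. Choose $\eta=\lmin(Q)/(nK)$ and use (\ref{eq:consistent}) to obtain
\[
\ell(Q)^2\le K\,\ell(\hat\Gamma)+O_*(n^{-1/5}).
\]
Division by $\ell(Q)^2$ gives (\ref{eq:criterion}) for $\hat\Gamma$.

\emph{Step 2: vector fields dual to $T$.} Work on the event where $\lmin(W)\ge1$ and $\lmin(\hat\Gamma)\ge1$. In this step a derivative means one of the operations $\la t_j,\cdot\ra$. By B1 and B2, $\hat\pi$ and its first two derivatives are $O_*(1)$. Hence $\hat\Gamma$ and its first two derivatives are $O_*(n)$. The $k$th differential of the map $H\mapsto H^{-1/2}$ has norm at most $C\lmin(H)^{-k-1/2}$. So, by Step 1, $\hat\Gamma^{-1/2}$ and its first two derivatives are $O_*(n^{-1/2})$. By the product rule and (\ref{eq:consistent}), the matrix $B=(\la t_j,T_k\ra)$ satisfies
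\begin{equation}
\label{eq:B}
B=\Gamma\hat\Gamma^{-1/2}+O_*(1)=\hat\Gamma^{1/2}+O_*(1),\qquad
\la t_j,B\ra=O_*(n^{1/2}).
\end{equation}

Let $\zeta$ be Lipschitz with values in $[0,1]$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. With $\sigma_{\min}$ denoting the smallest singular value, put
\[
\chi=\zeta\{\lmin(W)\}\,\zeta\{\lmin(\hat\Gamma)\}\,\zeta\{\sigma_{\min}(B)\},
\]
interpreted as zero as soon as one factor vanishes. This is a Lipschitz function of $x$. By Step 1 and (\ref{eq:B}), the event $\chi<1$ is negligible. The derivatives of $\chi$ are $O_*(n)$ and vanish almost everywhere outside this event, so they are in fact $O_*(1)$.

Where $\chi>0$ we have $\|B^{-1}\|\le1$ and
\[
B^{-1}=\hat\Gamma^{-1/2}-\hat\Gamma^{-1/2}(B-\hat\Gamma^{1/2})B^{-1}.
\]
One use of this identity gives $B^{-1}=O_*(n^{-1/2})$, and a second gives $B^{-1}=\hat\Gamma^{-1/2}+O_*(n^{-1})$. By (\ref{eq:B}), the derivatives of $\chi B^{-1}$ are $O_*(n^{-1/2})$. Define Lipschitz vector fields
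\[
U_j=\chi\sum_k(B^{-1})_{jk}\nabla t_k\qquad(j=1,\ldots,m).
\]
Then $U_jT_k$ equals $\chi$ if $j=k$ and $0$ otherwise. Also, by (\ref{eq:rules}),
\begin{equation}
\label{eq:deltaU}
\delta U_j=\chi(B^{-1}\psi)_j-\sum_k\la t_k,\chi(B^{-1})_{jk}\ra
=\chi T_j+O_*(n^{-1/2}).
\end{equation}

\emph{Step 3: Stein's equation.} Take $h$ and $g$ as in (\ref{eq:stein}). Since $\sum_jU_j\{g_j(T)\}=\chi\,(\dv g)(T)$, equation (\ref{eq:parts}) gives
\[
E\bigl[\chi\{h(T)-Eh(N)\}\mid a\bigr]
=\sum_jE\bigl\{g_j(T)(\delta U_j-\chi T_j)\mid a\bigr\}.
\]
Hence
\[
|E\{h(T)\mid a\}-Eh(N)|\le P(\chi<1\mid a)+2\sum_jE(|\delta U_j-\chi T_j|\mid a).
\]
The right side does not depend on $h$, and it is $O_*(n^{-1/2})$ by (\ref{eq:deltaU}) and Jensen's inequality. The supremum of the left side over $h$ is the total variation distance.
\end{proof}

The condition on $Q$ cannot simply be dropped. Let $\M_n$ be the circle with metric $n\,d\theta^2$, and take $t_0=-n(1-\cos\theta)^2$, $t_1=n\sin\theta$ and $\pi=0$. Then B1 holds and $W=n\cos^2\theta$ has full order. The variable $s=n^{1/4}\theta$ has limiting density proportional to $\exp(-s^4/4)$. In probability, $\psi\sim n\theta^3$ and $\hat\Gamma\sim3n\theta^2$. So $T^2$ has the limiting law of $s^4/3$, which has mean $1/3$ and is not $\chi^2_1$.

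The next lemma limits what any estimator can achieve.

\begin{lem}
\label{lem:lower}
Consider segments $\{\pi_0+sv_n:0\le s\le\eta\}$, with $|v_n|=1$ and $\eta>0$ fixed. Let $h_n$ be the increase in $E_\pi(v_n^Tt)$ from one end to the other. If $\liminf h_n/n=0$, no estimator has error $O_p(n^{-1/2})$ uniformly on the segments. If $h_n=O(n)$, none has error $o_p(n^{-1/2})$ uniformly.
\end{lem}

\begin{proof}
Divide the segment into $k$ equal parts. For adjacent points, the two Kullback--Leibler divergences sum to $\eta/k$ times the increment of $E_\pi(v_n^Tt)$. So some pair at distance $\eta/k$ has divergence at most $\eta h_n/k^2$. In the first case choose $k=o(n^{1/2})$ with $h_n/k^2\to0$ along a subsequence. In the second let $k$ be a large multiple of $n^{1/2}$. By Pinsker's inequality the two laws are eventually within $1/4$ in total variation. An estimator with the stated accuracy would distinguish them with error probabilities tending to zero.
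\end{proof}

In particular, when B1 holds on a ball of parameter values, the root-$n$ rate is the best possible uniformly on that ball.

\section{Markov random fields on a compact manifold}
\label{sec:markov}

Let $M$ be a fixed compact connected manifold and let $x=(x_1,\ldots,x_n)\in M^n$. A \emph{local sum} is a function $\sum_{A}F_A(x_A)$ in which the sets $A\subset\{1,\ldots,n\}$ have bounded size, each site lies in a bounded number of them, and the terms are uniformly bounded. Suppose that $t_0,\ldots,t_m$ are nonrandom local sums. Join two sites if they lie in a common set $A$, and write $\dist$ for distance in the resulting graph. The graph and the terms may change arbitrarily with $n$, and $t_0$ can carry any boundary condition. The two conditions of \citet{MKL16} become the following.
\begin{itemize}
\item[A1] Under the uniform measure, $\lmin\{\cov_\mu(t)\}\ge cn$ for all large $n$.
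\item[A2] The terms of $t_0,\ldots,t_m$ have continuous and uniformly bounded derivatives up to order two.
\end{itemize}
Note that A1 is a calculation with independent variables and does not involve $\pi$.

Split $\psi$ into contributions from the sites, $\psi=\sum_i\psi_{(i)}$, where $\psi_{(i)}=-\Delta_it-\la\log f,t\ra_i$ and the operators act on $x_i$ alone. Put
\[
\Lambda=\sum_{\dist(i,j)\le1}\psi_{(i)}\psi_{(j)}^T,
\]
and let $\hat\Lambda$ be its value at $\hat\pi$. This variance estimate, of the type used by \citet{CJ98}, needs only two derivatives.

\begin{thm}
\label{th:markov}
Let $\pi$ range over any bounded set.
\begin{itemize}
\item[(a)] Under A1 and A2, $\hat\pi-\pi=O_p(n^{-1/2})$, the matrix $\hat\Lambda$ is positive definite with probability tending to one, and $\hat\Lambda^{-1/2}W(\hat\pi-\pi)\to N_m(0,I)$ in distribution.
\item[(b)] If, in addition, the derivatives of each order of the terms are uniformly bounded, then $T$ is within $Cn^{-1/2}$ of $N_m(0,I)$ in total variation.
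\item[(c)] If A1 fails, no estimator is uniformly root-$n$ consistent on any ball.
\end{itemize}
\end{thm}

\begin{proof}
For a set $A$ of bounded size, the conditional density of $x_A$ given the other sites lies between $1/C$ and $C$. Two properties follow.

\emph{Property 1.} For a local sum $F$, $|E_\pi F-E_\mu F|\le C(n\var_\mu F)^{1/2}$.

Indeed, the Hoeffding decomposition of $F-E_\mu F$ has at most $Cn$ nonzero components. They are orthogonal under $\mu$, and each involves a bounded number of sites. The expectation of each under $\pi$ is at most $C$ times its $L^2(\mu)$ norm in absolute value. Now apply the Cauchy--Schwarz inequality.

\emph{Property 2.} Let $0\le Y_i\le C$, where $Y_i$ depends only on the sites within a fixed distance $r$ of $i$. If $\sum_iE_\mu Y_i\ge cn$, then $\sum_iY_i\ge c'n$ except with exponentially small probability under $\pi$.

To see this, colour the sites with a bounded number of colours so that sites of the same colour are more than $2r+1$ apart. Some colour class $I$ has $\sum_{i\in I}E_\mu Y_i\ge cn/C$. Condition on all sites outside the balls of radius $r$ about $I$. The $Y_i$, $i\in I$, are then independent, with means at least $E_\mu Y_i/C$, and Hoeffding's inequality applies.

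Part (c) follows from Property 1 and Lemma \ref{lem:lower}, with $v_n$ a unit eigenvector for the least eigenvalue of $\cov_\mu(t)$.

Now assume A1 and A2, and fix a unit vector $v$. The Efron--Stein inequality and the Poincar\'e inequality on $M$ give
\begin{equation}
\label{eq:poincare}
\var_\mu F\le\sum_iE_\mu\var_\mu(F\mid x_{-i})\le C\sum_iE_\mu\la F,F\ra_i ,
\end{equation}
where $x_{-i}$ denotes all sites but $i$. Take $F=v^Tt$. By Property 2, $v^TWv\ge cn$ except with exponentially small probability. Since $\|W\|\le Cn$, a fixed finite net of vectors $v$ gives the same conclusion for $\lmin(W)$. Thus $W$ has full order.

Next hold the function $\psi=d-W\pi$ fixed and change the sampling parameter to $\pi+v$. Since $d-W(\pi+v)$ then has mean zero,
\[
E_{\pi+v}(v^T\psi)=E_{\pi+v}(v^TWv)\ge cn,\qquad E_\pi(v^T\psi)=0 .
\]
As $v^T\psi$ is a local sum, Property 1 at these two parameter values shows that
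\begin{equation}
\label{eq:varpsi}
\var_\mu(v^T\psi)\ge cn .
\end{equation}

For (b), let $\A$ consist of the local sums whose terms have uniformly bounded derivatives of each order. This space satisfies B1. Apply (\ref{eq:poincare}), Property 2 and the net argument to $F=v^T\psi$. By (\ref{eq:varpsi}), $Q$ has full order, and Theorem \ref{th:general} applies. Part (a) is deduced from (\ref{eq:varpsi}) in the Appendix.
\end{proof}

\section{Details for dense interactions on the sphere}
\label{sec:sphere}

Let $z_1,\ldots,z_n$ lie on the unit sphere $S_p\subset\mathbb{R}^q$, $q=p+1\ge2$, and let $J$ be a fixed nonzero symmetric $q\times q$ matrix. Consider
\begin{equation}
\label{eq:spin}
f(z)\propto\exp(\beta u+b^Ty),\qquad
u=\sum_{i<j}a_{ij}z_i^TJz_j,\qquad y=\sum_iz_i .
\end{equation}
The couplings $a_{ij}=a_{ji}$ are observed, with $a_{ii}=0$, and satisfy the following condition.
\begin{itemize}
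\item[C1] The $a_{ij}$, $i<j$, are independent. There are numbers $\kappa_{ij}=\kappa_{ji}\ge0$ with $\max_i\sum_j\kappa_{ij}\le1$ such that $|Ea_{ij}|\le C\kappa_{ij}$ and $E|a_{ij}|^\nu\le C_\nu\kappa_{ij}$ for each integer $\nu\ge2$.
\end{itemize}
This covers every nonrandom matrix with bounded absolute row sums. With $\kappa_{ij}=1/n$ it also covers sparse Erd\H{o}s--R\'enyi graphs and the Sherrington--Kirkpatrick couplings $a_{ij}\sim N(0,1/n)$, whose absolute row sums are of order $n^{1/2}$.

\begin{thm}
\label{th:sphere}
Assume C1.
\begin{itemize}
\item[(a)] If $\sum_{i,j}Ea_{ij}^2\ge cn$, the conclusions of Theorem \ref{th:general} hold for $\pi=(\beta,b^T)^T$, uniformly on bounded sets.
\item[(b)] Suppose that $b=0$ is known, and fix $\beta\ne0$. If $\liminf n^{-1}E\log Z_n(\beta)>0$, the conclusions of Theorem \ref{th:general} hold at $\pi=\beta$. Otherwise no estimator is uniformly root-$n$ consistent on any neighbourhood of $\beta$.
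\end{itemize}
\end{thm}

The condition in (b) is the analogue of the free energy condition under which \citet{Chat07a} proved consistency for Ising models.

\begin{proof}
\emph{Step 1: condition B1.} Let $\A$ be spanned by the sums
\begin{equation}
\label{eq:diagram}
F=\sum_{i_1,\ldots,i_r=1}^n\ \prod_{(k,l)\in H}a_{i_ki_l}\ \varphi(z_{i_1},\ldots,z_{i_r}),
\end{equation}
where $H$ is a fixed connected multigraph on $\{1,\ldots,r\}$ and $\varphi$ is a fixed polynomial. This space contains $u$ and the components of $y$. Let $X$ range over the rotation fields $z_{ik}\partial/\partial z_{il}-z_{il}\partial/\partial z_{ik}$, for all sites $i$ and all $k<l$. Then
\[
\Delta=\sum_XX^2,\qquad \la F,G\ra=\sum_X(XF)(XG).
\]
A field at site $i$ acts on (\ref{eq:diagram}) by selecting a vertex, setting its index equal to $i$ and differentiating $\varphi$. Hence $\la F,G\ra$ joins two graphs at a vertex, while $\Delta F$ either keeps the graph or identifies two of its vertices. So $\A$ is closed under both operations.

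We claim that, for distinct pairs of sites $e_1,\ldots,e_s$, integers $\nu_j\ge1$ and a bounded function $\varphi$ of $z$,
\begin{equation}
\label{eq:edges}
\Bigl|E\Bigl(\varphi\prod_ja_{e_j}^{\nu_j}\Bigr)\Bigr|\le C\prod_j\kappa_{e_j}.
\end{equation}
The partial derivatives of $\Phi(a)=E(\varphi\mid a)$ are joint cumulants of bounded variables, so those of any fixed order are bounded. For each edge $e$ with exponent one, expand in $a_e$ alone:
\[
a_e\Phi(a_e)=a_e\Phi(0)+a_e^2\int_0^1\Phi'(\tau a_e)\,d\tau .
\]
After all these expansions, each term is a bounded function times a monomial. In it each $a_e$ either has exponent at least two, or has exponent one and is independent of the other factors. Then C1 gives (\ref{eq:edges}).

The power $F^{2\nu}$ has the form (\ref{eq:diagram}) for a graph with $2\nu$ components. Split the sum according to which indices coincide. Patterns that create a loop contribute zero, and every other pattern gives a graph with at most $2\nu$ components. Apply (\ref{eq:edges}), retain the factors $\kappa_e\le1$ only on a spanning forest, and sum from the leaves inwards. The result is $EF^{2\nu}\le Cn^{2\nu}$, which is B1.

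\emph{Step 2: a criterion for B2.} For a word $\omega$ in the rotation fields, let $X_\omega$ be the corresponding product, and put $D_r(F)=\sum_{|\omega|=r}(X_\omega F)^2$. By (\ref{eq:rules}),
\[
D_{r+1}(F)=\tfrac12LD_r(F)-\sum_{|\omega|=r}(X_\omega F)(LX_\omega F).
\]
For $F\in\A$ and $r\ge1$, both $D_r(F)$ and $\sum_{|\omega|=r}(LX_\omega F)^2$ lie in $\A$, because summing over $\omega$ joins the two factors at one or more vertices. Lemma \ref{lem:form} and the Cauchy--Schwarz inequality give
\begin{equation}
\label{eq:interp}
\frac{1+D_{r+1}(F)}{n}\le O_*(1)\Bigl\{\frac{1+D_r(F)}{n}\Bigr\}^{1/2}.
\end{equation}
If $F=\sum v_jF_j$ for fixed $F_1,\ldots,F_m\in\A$, the quantities involved are quadratic forms in $v$. So (\ref{eq:interp}) holds simultaneously for all unit vectors $v$.

For an integer $R$ chosen in Step 3, define the random seminorm
\[
\|F\|_R=\Bigl\{n^{-1}\sum_{r=1}^RD_r(F)\Bigr\}^{1/2},
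\]
which is $O_*(1)$ for each $F\in\A$. Iterate (\ref{eq:interp}), with $v$ an eigenvector for the least eigenvalue of $G=(\la F_j,F_k\ra)$. This gives $\min_v\|\sum v_jF_j\|_R\le O_*(1)\ell(G)^{c}$ with $c=2^{-R}$. By (\ref{eq:criterion}), $G$ has full order provided that, outside a negligible event,
\begin{equation}
\label{eq:goal}
1\le O_*(1)\min_{|v|=1}\Bigl\|\sum_jv_jF_j\Bigr\|_R .
\end{equation}

\emph{Step 3: spherical harmonics.} Let $F$ have degree at most two in each $z_i$. Choose $k\le3$ distinct sites and hold the others at their observed values. The component of \emph{type} $(r_1,\ldots,r_k)$, with $r_j\in\{1,2\}$, is the projection of $F$ onto the products of spherical harmonics of these degrees at the chosen sites. Let $[F]_{r_1\cdots r_k}^2$ be $n^{-1}$ times the sum of the squared $L^2$ norms of these components over all choices of sites. For a suitable $R$,
\begin{equation}
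\label{eq:jets}
[F]_{r_1\cdots r_k}\le C\|F\|_R .
\end{equation}
Indeed, a polynomial on the sphere with mean zero vanishes if all its derivatives of positive order vanish at one point. By finite dimensionality and compactness, there is therefore an $R_0$ such that
\[
\|\varphi\|_{L^2}^2\le C\sum_{1\le|\omega|\le R_0}\{X_\omega\varphi(z)\}^2
\]
for all $z\in S_p$ and all $\varphi$ with mean zero and degree at most two. Take the tensor product of $k$ copies of this inequality and sum over sites. This gives (\ref{eq:jets}) with $R=3R_0$.

Put $g_i=J\sum_ja_{ij}z_j$, $s_i=\sum_ja_{ij}^2$ and $\rho=n^{-1}\sum_is_i$. For $w,w'\in\mathbb{R}^q$,
\begin{align*}
\la u,u\ra&=\sum_i\{|g_i|^2-(g_i^Tz_i)^2\},\\
\la u,w^Ty\ra&=\sum_i\{g_i^Tw-(g_i^Tz_i)(w^Tz_i)\},\\
\la w^Ty,w'^Ty\ra&=\sum_i\{w^Tw'-(w^Tz_i)(w'^Tz_i)\}.
\end{align*}
The components needed below are the projections of the terms in Table \ref{table:types}.

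\begin{table}[ht]
\caption{Terms contributing to each type. Here $P_j=I-z_jz_j^T$.}
\label{table:types}
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{cccc}
Function & Type & Sites & Term\\
$\la u,u\ra$ & $(2,1,1)$ & $i,j,k$ & $-2a_{ij}a_{ik}(z_i^TJz_j)(z_i^TJz_k)$\\
$\la u,u\ra$ & $(2,2)$ & $i,j$ & $-2a_{ij}^2(z_i^TJz_j)^2$\\
$\la u,u\ra$ & $(2)$ & $i$ & $-(g_i^Tz_i)^2+\sum_ja_{ij}^2z_i^TJP_jJz_i$\\
$\la u,w^Ty\ra$ & $(2,1)$ & $i,j$ & $-a_{ij}(z_i^TJz_j)(w^Tz_i)$\\
$u$ & $(1,1)$ & $i,j$ & $a_{ij}z_i^TJz_j$
\end{tabular}
\end{center}
\end{table}

A product of two nonzero real linear forms is not constant on the sphere, so it has a nonzero harmonic component of degree two. The component of type $(2,2)$ of $(z^TJz')^2$ is also nonzero. Otherwise there would be a polynomial identity $(z^TJz')^2=\varphi_1(z)\,z'^Tz'+\varphi_2(z')\,z^Tz$. Then $z^TJz'$ would vanish on all complex vectors with $z^Tz=z'^Tz'=0$. Such vectors span $\mathbb{C}^q$, forcing $J=0$. It follows from the table that
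\begin{equation}
\label{eq:types}
\begin{gathered}
{}[\la u,u\ra]_{211}+[\la u,u\ra]_{22}\ge c\Bigl(n^{-1}\sum_is_i^2\Bigr)^{1/2}\ge c\rho,\\
[\la u,w^Ty\ra]_{21}\ge c\rho^{1/2}|w|,\qquad [u]_{11}\ge c\rho^{1/2}.
\end{gathered}
\end{equation}
In the third row, the first term has a projection of norm $c|g_i|^2$ and the second has norm at most $Cs_i$. Combining this with the first line of (\ref{eq:types}) gives
\begin{equation}
\label{eq:fields}
n^{-1}\la u,u\ra\le\Bigl(n^{-1}\sum_i|g_i|^4\Bigr)^{1/2}
\le C\bigl([\la u,u\ra]_{2}+[\la u,u\ra]_{211}+[\la u,u\ra]_{22}\bigr).
\end{equation}

\emph{Step 4: part (a).} We use Burkholder's inequality: for $1<\nu<\infty$, the $L^\nu$ norm of a sum of martingale differences is at most $C_\nu$ times that of the square root of their sum of squares \citep{Burk73}. Since $\sum a_{ij}^4=O_*(n)$ by Step 1, it gives $\rho=E\rho+O_*(n^{-1/2})$. So $\rho\ge c$ outside a negligible event, and we work where this holds.

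Write $v=(\alpha,e^T)^T$ and $w=\alpha b+\beta e$. Since $\Delta u=-2pu$ and $\Delta y=-py$,
\[
F=v^T\psi=2p\alpha u+pe^Ty-\alpha\beta\la u,u\ra-\la u,w^Ty\ra-\la e^Ty,b^Ty\ra .
\]
We remove the terms one at a time, using (\ref{eq:jets}) and (\ref{eq:types}). Only $\la u,u\ra$ has components of types $(2,1,1)$ and $(2,2)$, so $|\alpha\beta|\le C\|F\|_R$. Hence $F_1=F+\alpha\beta\la u,u\ra$ satisfies $\|F_1\|_R\le O_*(1)\|F\|_R$. Its components of type $(2,1)$ give $|w|\le C\|F_1\|_R$. Hence $F_2=F_1+\la u,w^Ty\ra$ satisfies $\|F_2\|_R\le O_*(1)\|F\|_R$. Its components of type $(1,1)$ give $|\alpha|\le C\|F_2\|_R$. Finally, the components of type $(1)$ give $|e|\le C\|F_2-2p\alpha u\|_R$.

Altogether $|v|\le O_*(1)\|v^T\psi\|_R$, simultaneously in $v$. This is (\ref{eq:goal}) for $Q$. The last two operations, applied to $v^Tt=\alpha u+e^Ty$, give (\ref{eq:goal}) for $W$. Thus B2 holds.

\emph{Step 5: part (b).} The partial derivatives of $\log Z_n$ with respect to the couplings are bounded. When the couplings are revealed one at a time, its martingale differences are therefore at most $C(|a_{ij}|+E|a_{ij}|)$ in absolute value. Burkholder's inequality gives $\log Z_n=E\log Z_n+O_*(n^{1/2})$. Directly from (\ref{eq:spin}), $P(\beta u\le\log Z_n-s\mid a)\le e^{-s}$. Under the stated condition it follows that $\beta u\ge cn-O_*(n^{1/2})$.

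Now $\psi=2pu-\beta W$ is $O_*(n^{1/2})$ by Lemma \ref{lem:form}. So $\beta^2W\ge cn$ outside a negligible event, and $W$ has full order. Since $u$ has no harmonic component of degree two at any site, (\ref{eq:jets}) and (\ref{eq:fields}) give $|\beta|W/n\le C\|\psi\|_R$. This is (\ref{eq:goal}) for $Q$, so B2 holds.

For the converse take $\beta>0$, the other sign being symmetric. The function $\Psi_n=E\log Z_n$ is convex, with $\Psi_n(0)=\Psi_n'(0)=0$. Hence
\[
0\le E_{\beta'}u=\Psi_n'(\beta')\le\Psi_n(\beta)/(\beta-\beta')\qquad(0<\beta'<\beta).
\]
If $\liminf\Psi_n(\beta)/n=0$, Lemma \ref{lem:lower} applies to every closed subinterval of $(0,\beta)$.
\end{proof}

\section{Directional examples}
\label{sec:examples}

\subsection{Random samples}
Suppose that $t(x)=\sum_i\tau(x_i)$ and $t_0=0$. Then A1 says that $1,\tau_1,\ldots,\tau_m$ are linearly independent, and A2 says that $\tau$ is twice continuously differentiable. The matrices $W/n$ and $\hat\Lambda/n$ converge in probability to constants, so Theorem \ref{th:markov}(a) reduces to the theorem of \citet{MKL16}. Part (b) adds a total variation bound for smooth families such as the von Mises--Fisher, Bingham and Fisher--Bingham distributions.

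The order of this bound is exact. Take $\tau(z)=z_1^2$ on $S_2$, with $\pi=0$. Then $\psi$ is a sum of independent copies of $6(z_1^2-1/3)$. Here $z_1$ is uniform on $[-1,1]$, so $E(z_1^2-1/3)^3=16/945\ne0$. The one-term Edgeworth expansion for nonlattice variables \citep[Section XVI.4]{Feller71} gives $P(\psi\le0)=1/2+cn^{-1/2}+o(n^{-1/2})$ with $c>0$. Outside a negligible event, $T$ has the sign of $\psi$.

\subsection{The sine model on a torus of high dimension}
Take $p=1$ and $J=\operatorname{diag}(0,1)$ in (\ref{eq:spin}). The result is a multivariate von Mises sine model,
\[
f(\theta)\propto\exp\Bigl(b_1\sum_i\cos\theta_i+b_2\sum_i\sin\theta_i
+\beta\sum_{i<j}a_{ij}\sin\theta_i\sin\theta_j\Bigr).
\]
Under $\mu$ the three statistics are uncorrelated, with variances $n/2$, $n/2$ and $\sum_{i<j}a_{ij}^2/4$. For the adjacency matrix of a graph of bounded degree, A1 therefore says that the number of edges is at least a constant multiple of $n$. One vector of $n$ angles then gives Wald confidence ellipsoids with coverage error $O(n^{-1/2})$, whatever the value of $\beta$.

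\subsection{Vector spin glasses}
Take $J=I$ and $a_{ij}\sim N(0,1/n)$. Theorem \ref{th:sphere}(a) applies at every inverse temperature $\beta$ and every external field $b$.

In the one-parameter model of Theorem \ref{th:sphere}(b) the formulas are short. With $r_i=P_ig_i$,
\[
W=\sum_i|r_i|^2,\quad \hat\beta=\frac{2pu}{W},\quad
\hat\Gamma=2pW-2\hat\beta\Bigl\{\sum_{i,j}a_{ij}r_i^TJr_j-\sum_i(g_i^Tz_i)|r_i|^2\Bigr\},
\]
and the standard error is $\hat\Gamma^{1/2}/W$. The estimate and its standard error together require two multiplications by the coupling matrix.

\section{Discussion}
\label{sec:discussion}

Normality here does not come from averaging weakly dependent terms. Following the gradient fields of the sufficient statistics for a time of order $n^{-1/2}$ changes $T$ by an amount of order one, while $W/n$ and $\hat\Gamma/n$ hardly move. The proof uses only this local behaviour, so it needs no description of the phases of the model.

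The results have some limitations.
\begin{itemize}
\item The number of parameters is fixed, and the constants depend on the bound for $\pi$.
\item The total variation bound uses more smoothness than A2, although the limit theorem for Markov fields does not.
\item The condition in Theorem \ref{th:sphere}(a) is shown only to be sufficient.
\item The estimator has the optimal uniform rate, but its variance need not attain the Cram\'er--Rao bound.
\end{itemize}

\section{Appendix}

This section completes the proof of Theorem \ref{th:markov}(a), along any bounded sequence of parameter values. The normal approximation follows the conditional centring method of \citet{CJ98}. The positivity of the variance, which that method requires, comes from (\ref{eq:varpsi}).

Call $(\xi_i)$ a \emph{centred array of range $r$} if the $\xi_i$ are uniformly bounded, $\xi_i$ depends only on the sites within distance $r$ of $i$, and $E(\xi_i\mid x_{-i})=0$. Terms more than $r$ apart are uncorrelated, so $E(\sum\xi_i)^2\le Cn$. By (\ref{eq:parts}) at a single site, the components of $\psi_{(i)}$ form centred arrays of range one. Since $\lmin(W)\ge cn$ with probability tending to one, $\hat\pi-\pi=O_p(n^{-1/2})$, and hence $\hat\Lambda=\Lambda+O_p(n^{1/2})$. It remains to show that $\lmin(\Lambda)\ge cn$ with probability tending to one and that $\Lambda^{-1/2}\psi\to N_m(0,I)$.

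For centred arrays of range two, put $G(\xi,\xi')=\sum_{\dist(i,j)\le2}\xi_i\xi'_j$. We first show that
\begin{equation}
\label{eq:psd}
G=G(\xi,\xi)\ge-o_p(n).
\end{equation}
Let $\zeta$ be Lipschitz with values in $[0,1]$, equal to $1$ on $(-\infty,-\epsilon]$ and to $0$ on $[0,\infty)$. Form $G^{(i)}$ by deleting from $G$ the boundedly many terms that involve $x_i$. Then $\xi_i\,\zeta(G^{(i)}/n)\sum_{j:\dist(i,j)>2}\xi_j$ has mean zero, and $|\zeta(G^{(i)}/n)-\zeta(G/n)|\le C/n$. Summing over $i$ gives
\[
0\le E\Bigl\{\Bigl(\sum_i\xi_i\Bigr)^2\zeta(G/n)\Bigr\}
=E\{G\zeta(G/n)\}+O(n^{1/2})\le-\epsilon nP(G\le-\epsilon n)+O(n^{1/2}),
\]
which proves (\ref{eq:psd}).

Fix a unit vector $v$, and take $\xi_i=v^T\psi_{(i)}$ and $\xi'_i=v^T\psi-E(v^T\psi\mid x_{-i})$. The sum $\sum_{j:\dist(i,j)=2}\xi_j$ is a function of $x_{-i}$, and so is $\sum_{j:\dist(i,j)\le2}\xi_j-\xi_i'$. Hence, with errors that are sums of centred arrays,
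\[
G(\xi,\xi)=v^T\Lambda v+O_p(n^{1/2}),\qquad
G(\xi,\xi')=\sum_i\xi_i'^2+O_p(n^{1/2}).
\]
Since $\xi_i'$ differs from $v^T\psi$ by a function of $x_{-i}$, we have $E_\mu\xi_i'^2\ge E_\mu\var_\mu(v^T\psi\mid x_{-i})$. By (\ref{eq:varpsi}), the first inequality in (\ref{eq:poincare}) and Property 2, $\sum\xi_i'^2\ge cn$ with probability tending to one. Apply (\ref{eq:psd}) to $\xi-\eta\xi'$ to obtain
\[
v^T\Lambda v\ge(2c\eta-C\eta^2)n-o_p(n).
\]
Choose $\eta$ small. Since $\|\Lambda\|\le Cn$, a finite net of vectors $v$ shows that $\lmin(\Lambda)\ge c_0n$ with probability tending to one, for some $c_0>0$.

Finally, let $\phi$ be a bounded Lipschitz function of symmetric matrices with $\phi(H)=H^{-1/2}$ when $\lmin(H)\ge c_0$. Put $e=n^{-1/2}\phi(\Lambda/n)v$ and $Y=e^T\psi$. Define $e^{(i)}$ and $Y^{(i)}$ in the same way, after replacing $\psi_{(j)}$ by zero whenever $\dist(i,j)\le1$. These do not depend on $x_i$, and
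\[
|e-e^{(i)}|\le Cn^{-3/2},\qquad
Y-Y^{(i)}=e^T\sum_{j:\dist(i,j)\le1}\psi_{(j)}+O\{n^{-3/2}(1+|\psi|)\}.
\]
In particular $|Y-Y^{(i)}|\le Cn^{-1/2}$. For a bounded function $g$ with two bounded derivatives, Taylor's theorem gives
\begin{align*}
E\{Yg(Y)\}&=\sum_iE\bigl\{e^T\psi_{(i)}g(Y)-e^{(i)T}\psi_{(i)}g(Y^{(i)})\bigr\}\\
&=E\{e^T\Lambda e\,g'(Y)\}+O(n^{-1/2}).
\end{align*}
The variable $e^T\Lambda e$ is bounded and equals one with probability tending to one, and $EY^2\le C$. By Stein's characterization of the normal law, $Y\to N(0,1)$. The Cram\'er--Wold device completes the proof.

\end{document}
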